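# The Worst-Case Error Rate of Interface-Preserving Projections of Strictly Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate an orthogonal projection that keeps all input and output directions can be guaranteed to be. Consider strictly dissipative systems with $k$ interface directions, unit dissipation margin, input and output matrices of norm at most one, and a state matrix of norm at most $\kappa\ge2$. The worst-case $\mathcal H_\infty$ error of the best projection of order $r\ge k$ is $(k/r)\exp(-r/(k\kappa))$, up to absolute constants in the prefactor and the exponent. With no bound on the state matrix, the rate is $k/r$. The lower bound comes from a uniform lossy transmission line. An error of order $k/r$ is unavoidable even for some systems that an unconstrained orthogonal projection of order $k$ reproduces almost exactly. The matching upper bound uses dense projections and is independent of the state dimension. Dissipativity cannot be weakened to the existence of a Lyapunov matrix close to the identity, because every strict interface-preserving reduction can then be unstable.

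## I. Introduction

Orthogonal projection is a standard way to reduce a dissipative system, since every choice of subspace yields a stable model [2], [3]. Its accuracy is harder to guarantee. Estimates for rational Krylov projections use an enclosure of the spectrum or numerical range, and they deteriorate as that enclosure grows [4], [5]. Balanced truncation and Hankel-norm approximation have error bounds in terms of the Hankel singular values [2], [6], but in general they are not orthogonal projections.

Leiter and Zelazo [1] recently studied orthogonal projections that retain the input and output directions exactly, as is needed when the actuated and measured nodes of a network must survive the reduction. They characterize these projections, factor the error, and derive product, sequential, and coercive upper bounds. Each bound is evaluated on a given projection, and they point out that their certificates are not functions of the reduced order alone. Their lower bound is the Hankel singular value, which does not take the interface into account.

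Several other results bear on this problem. For scalar transfer functions, Pekarskii's theorem on functions with derivative in the Hardy space $H^1$ gives the rate $1/r$ for unrestricted rational approximants [7]. It does not produce a projection or address the number of ports. Breiten, Morandin, and Schulze [8] show that the choice of energy function strongly affects port-Hamiltonian reduction. Embree [9] studies how many unstable modes a projection of a stable system can have.

Here we ask what accuracy the best interface-preserving projection can guarantee. The contributions are the following.

1. We prove a lower bound for every interface-preserving projection of a lossy line. A variant shows that the interface constraint alone can raise the error from nearly zero to order $k/r$.
2. We prove an a priori upper bound for all strictly dissipative systems. It matches the lower bound in the order, the interface dimension, and the stiffness, up to absolute constants in the prefactor and the exponent. We know of no earlier bound of order $k/r$ for orthogonal projections that is uniform in dimension and stiffness, with or without the interface constraint.
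3. We show that the product and sequential bounds of [1] cannot certify this rate. We also show that slightly outside the dissipative class there may be no stable strict reduction that preserves the interface.

The examples are oscillatory systems, and no lower bound is claimed for the subclass of positive systems. The upper bound is an existence result for general subspaces, not for graph partitions.

Section II states the main theorem. Sections III and IV prove its lower and upper bounds. Section V examines the existing certificates and the dissipativity hypothesis, and Section VI concludes.

*Notations.* We write $j=\sqrt{-1}$ and $\operatorname{Re}M=(M+M^*)/2$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. In any Hilbert space, $x^*y$ is the inner product and $xy^*$ is a rank-one operator.

## II. Problem Formulation and Main Result

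### A. Interface-Invariant Projections

Let $\Sigma=(A,B,C,D)$ be a real system with $n$ states and transfer matrix $\hat\Sigma$. A matrix $P\in\mathbb R^{n\times r}$ with $P^TP=I$ defines the orthogonal projected reduced-order model (PROM)
$$\Sigma_r(P)=(P^TAP,\;P^TB,\;CP,\;D).$$
Following [1], it is an *interface-invariant* PROM (IIPROM) if $\operatorname{im}P$ contains $\mathcal S_{\rm io}=\operatorname{im}B+\operatorname{im}C^T$.

The system is *strictly dissipative* with margin $\eta>0$ if $\operatorname{Re}A\preceq-\eta I$. Every PROM inherits this inequality. Let $J_r^\star(\Sigma)$ be the least value of $\|\Sigma-\Sigma_r(P)\|_\infty$ over IIPROMs of order $r$, with $J_r^\star=0$ for $r\ge n$. This is the optimal value of [1, Problem 1].

Put $R_\omega=(j\omega I-A)^{-1}$, and let $[P\ Q]$ be orthogonal. Block inversion gives the error formula [1, Thm. 2]
$$\hat\Sigma(j\omega)-\hat\Sigma_r(j\omega)=CR_\omega Q\,(Q^TR_\omega Q)^{-1}\,Q^TR_\omega B.\tag{1}$$

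### B. The Worst-Case Error

By rescaling time, inputs, and outputs, errors can be measured in units of $\|B\|_2\|C\|_2/\eta$. Accordingly, let $\mathcal D(k,\kappa)$ be the class of systems, of any state dimension, with
$$\operatorname{Re}A\preceq-I,\qquad \|A\|_2\le\kappa,\qquad \|B\|_2,\|C\|_2\le1,\qquad \dim\mathcal S_{\rm io}\le k.$$
Define $\mathcal E(r,k,\kappa)=\sup\{J_r^\star(\Sigma):\Sigma\in\mathcal D(k,\kappa)\}$.

**Theorem 1 (Worst-case rate).** *For all integers $r\ge k\ge1$ and all $2\le\kappa\le\infty$,*
$$\frac18\,\frac kr\,e^{-26r/(k\kappa)}\;\le\;\mathcal E(r,k,\kappa)\;\le\;4\cdot10^4\,\frac kr\,e^{-r/(4k\kappa)}.\tag{2}$$
*Moreover, $\mathcal E(r,k,\infty)\ge k/r$.*

The constants have not been optimized. Since $e^t-1\le te^t\le e^{2t}-1$ for $t\ge0$, the least order $r\ge k$ that guarantees an error of at most $\varepsilon\in(0,1]$ is
$$\Theta\!\left(k\kappa\log\Bigl(1+\frac1{\kappa\varepsilon}\Bigr)\right).$$
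For $\kappa=\infty$ this reads $\Theta(k/\varepsilon)$.

## III. Lower Bounds for Interface-Invariant Projections

A long lossless line behaves like a resistor over a finite time, because it carries energy away from its port; see [10]. The examples below use the fact that a low-order IIPROM cannot do the same.

### A. Uniformly Damped Systems

Call a system *uniformly damped* if it has the form $(-I+K,B,B^T,0)$ with $K^T=-K$. Its PROMs have the same form. For an IIPROM, the matrix $B_r=P^TB$ also satisfies $B_r^TB_r=B^TB$.

**Lemma 1 (Forced resonance).** *Let $\Sigma$ be uniformly damped with $B^TB=I_k$. For every IIPROM of order $r$ there is a frequency $\theta$ at which $\lambda_{\max}(\operatorname{Re}\hat\Sigma_r(j\theta))\ge k/r$.*

*Proof.* Let $v_1,\dots,v_r$ be orthonormal eigenvectors of $P^TKP$, with eigenvalues $j\theta_l$, and put $b_l=B_r^Tv_l$. Then
$$\operatorname{Re}\hat\Sigma_r(j\omega)=\sum_{l=1}^r\frac{b_lb_l^*}{1+(\omega-\theta_l)^2},\qquad \sum_{l=1}^rb_lb_l^*=I_k.\tag{3}$$
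Some $l$ has $\|b_l\|^2\ge k/r$. Take $\theta=\theta_l$. ∎

For higher orders we use the time domain. Given a uniformly damped system with $k$ inputs and a horizon $T$, let $\mathcal T$ be the integral operator on $L^2([0,T];\mathbb R^k)$ with kernel $B^Te^{K(t-t')}B$. It satisfies
$$u^*\mathcal Tu=\Bigl\|\int_0^Te^{-Kt}Bu(t)\,dt\Bigr\|^2.\tag{4}$$
Thus $\mathcal T\succeq0$, its rank is at most the number of states, and $\operatorname{tr}\mathcal T=T\|B\|_F^2$.

**Lemma 2 (Finite-horizon comparison).** *Any two uniformly damped systems $\Sigma,\Sigma'$ with $k$ inputs satisfy $\|\mathcal T-\mathcal T'\|_2\le2e^T\|\Sigma-\Sigma'\|_\infty$.*

*Proof.* Let $f$ be the impulse response of $\Sigma-\Sigma'$. The kernel of the self-adjoint operator $\mathcal T-\mathcal T'$ equals $e^{t-t'}f(t-t')$ for $t>t'$. Hence
$$u^*(\mathcal T-\mathcal T')u=2\int_0^T\bigl(e^tu(t)\bigr)^T\int_0^tf(t-t')\,e^{-t'}u(t')\,dt'\,dt.$$
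Convolution with $f$ has $L^2$ gain $\|\Sigma-\Sigma'\|_\infty$, so the absolute value is at most $2e^T\|\Sigma-\Sigma'\|_\infty\|u\|^2$. ∎

### B. The Uniform Lossy Line

Let $Z_N$ be the $N\times N$ lower shift matrix. For $\Omega>0$, let $\Sigma^{\rm line}$ be the uniformly damped system with
$$K^{\rm line}=\tfrac\Omega2(Z_N-Z_N^T)\otimes I_k,\qquad B^{\rm line}=e_1\otimes I_k.$$
In energy coordinates, these are $k$ identical LC ladders with uniform losses. Each is driven and measured at its first node.

**Theorem 2 (Error on the line).** *Fix $r\ge k\ge1$ and $\Omega>0$. For all sufficiently large $N$, one has $\|\Sigma^{\rm line}\|_\infty\le3/\Omega$ and*
$$J_r^\star(\Sigma^{\rm line})\ge\max\Bigl\{\frac kr-\frac3\Omega,\ \ \frac1{2\Omega}\,e^{-4\pi r/(k\Omega)}\Bigr\}.\tag{5}$$

*Proof.* One ladder has frequencies $\Omega\cos\phi_l$ with input weights $\frac2{N+1}\sin^2\phi_l$, where $\phi_l=l\pi/(N+1)$ and $1\le l\le N$. The resulting probability measures $\mu_N$ converge weakly, by Riemann sums, to the semicircle density
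$$\rho(\theta)=\frac2{\pi\Omega^2}\sqrt{\Omega^2-\theta^2},\qquad|\theta|\le\Omega.$$
The functions $\theta\mapsto(1+j\omega-j\theta)^{-1}$ are uniformly bounded and uniformly Lipschitz. Therefore $\hat\Sigma^{\rm line}(j\omega)$ converges uniformly in $\omega$ to $I_k$ times
$$\int\frac{\rho(\theta)\,d\theta}{z-j\theta}=\frac2{z+\sqrt{z^2+\Omega^2}},\qquad z=1+j\omega,$$
where the root has positive real part. The denominator has modulus at least $\Omega$. This proves the norm bound, and Lemma 1 gives the first term of (5).

For the second term, set $d=\lfloor r/k\rfloor+1$, $h=2\pi/\Omega$, and $T=dh\le4\pi r/(k\Omega)$. Let $\mathcal U$ consist of the inputs that take a constant value $u_l\in\mathbb R^k$ on each interval $[lh,(l+1)h)$, $0\le l<d$. Their Fourier transforms are
$$\hat u(\theta)=\frac{1-e^{-j\theta h}}{j\theta}\sum_lu_le^{-jl\theta h}.$$
On $|\theta|\le\pi/h=\Omega/2$, the first factor has modulus at least $2h/\pi$, and $\rho\ge\sqrt3/(\pi\Omega)$. Parseval's identity for the sum gives
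$$\int\|\hat u\|^2\rho\,d\theta\ge\frac{\sqrt3}{\pi\Omega}\cdot\frac{4h^2}{\pi^2}\cdot\frac{2\pi}h\sum_l\|u_l\|^2=\frac{8\sqrt3}{\pi^2\Omega}\|u\|^2.$$
By (4), $u^*\mathcal Tu=\int\|\hat u\|^2d\mu_N$. Since $8\sqrt3>\pi^2$ and $\mathcal U$ is finite dimensional, $u^*\mathcal Tu\ge\|u\|^2/\Omega$ throughout $\mathcal U$ for large $N$.

The operator $\mathcal T_r$ of any PROM of order $r$ has rank at most $r<dk=\dim\mathcal U$. It therefore annihilates a nonzero $u\in\mathcal U$, which gives $\|\mathcal T-\mathcal T_r\|_2\ge1/\Omega$. Lemma 2 completes the proof. ∎

In particular, for $k\le r<k\Omega/6$, every IIPROM of a long enough line is less accurate than the zero model.

*Proof of the lower bounds in Theorem 1.* For finite $\kappa$, take $\Omega=\kappa/2$, so that $\|A\|_2\le1+\Omega\le\kappa$. If $r/k\le\Omega/4$, the first term of (5) is at least $k/(4r)$. Otherwise the second term is at least $\frac k{8r}e^{-8\pi r/(k\kappa)}$, and $8\pi<26$. For $\kappa=\infty$, let $\Omega\to\infty$ in the first term. ∎

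### C. The Cost of the Interface

The next example separates the effect of the interface from that of orthogonality.

**Theorem 3 (Nearly reducible systems).** *For all integers $\bar r\ge k\ge1$ and every $\delta>0$, there is a minimal system in $\mathcal D(k,\infty)$ with $C=B^T$ and $\|\Sigma\|_\infty\ge1/2$ such that*

1. *an orthogonal PROM of order $k$ has error at most $\delta$;*
2. *every IIPROM of order $r\le\bar r$ has error at least $k/(11r)$.*

*Proof.* Take the uniformly damped system with
$$K=\operatorname{diag}(0_k,K^{\rm line}),\qquad B=\frac1{\sqrt2}\begin{bmatrix}I_k\\B^{\rm line}\end{bmatrix},$$
where $N\ge\bar r$ is even and large enough that $\|\Sigma^{\rm line}\|_\infty\le3/\Omega$. Each channel has distinct frequencies with nonzero weights, so the system is minimal. Also $\hat\Sigma(0)\succeq I/2$. Projection onto the first $k$ coordinates gives a model $\Sigma^0$ with
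$$\hat\Sigma^0(s)=\frac{I_k}{2(s+1)},\qquad\|\Sigma-\Sigma^0\|_\infty\le\frac3{2\Omega}.$$

Let $\Sigma_r$ be an IIPROM, and take $T=1$. Interface invariance gives $\operatorname{tr}\mathcal T_r=k$, whereas $\operatorname{tr}\mathcal T^0=k/2$. The operator $\mathcal T_r-\mathcal T^0$ has at most $r$ positive eigenvalues, so one of them is at least $k/(2r)$. By Lemma 2,
$$\|\Sigma-\Sigma_r\|_\infty\ge\frac k{4er}-\frac3{2\Omega}.$$
Since $4e<11$, both claims hold for large $\Omega$. ∎

**Remark 1.** Every stable model of order $r$ has error at least the Hankel singular value $\sigma^{\rm H}_{r+1}$ [6]. In Theorem 3 we therefore have $\sigma^{\rm H}_{k+1}\le\delta$. The a posteriori factor of [1, Prop. 7], which is the error divided by $\sigma^{\rm H}_{r+1}$, is thus unbounded at every fixed $r\ge k$, even when it is evaluated at the optimal IIPROM.

## IV. A Matching A Priori Upper Bound

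We first replace the error by a condition that persists when the subspace is enlarged. We then construct a small subspace that satisfies this condition. Until Theorem 4, assume $\operatorname{Re}A\preceq-I$. Then $\operatorname{Re}R_\omega=R_\omega(-\operatorname{Re}A)R_\omega^*\succ0$.

### A. A Monotone Product Bound

**Definition 1 (Cover).** A subspace $\mathcal V\subseteq\mathbb R^n$ is an *$\varepsilon$-cover* of $(A,B)$ if
$$\|v^*R_\omega B\|^2\le\varepsilon\operatorname{Re}(v^*R_\omega v)$$
for every $\omega\in\mathbb R$ and every $v\in\mathbb C^n$ orthogonal to $\mathcal V$.

Any subspace containing an $\varepsilon$-cover is again an $\varepsilon$-cover.

**Proposition 1 (Error from two covers).** *If $\operatorname{im}P$ is an $\varepsilon_1$-cover of $(A,B)$ and an $\varepsilon_2$-cover of $(A^T,C^T)$, then $\|\Sigma-\Sigma_r(P)\|_\infty\le\sqrt{\varepsilon_1\varepsilon_2}$.*

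*Proof.* Assume $r<n$, since otherwise the error is zero. Fix $\omega$, and put $\Delta=Q^TR_\omega Q$ and $\Xi=(\operatorname{Re}\Delta)^{1/2}$. The first hypothesis at $\omega$ and the second at $-\omega$ give
$$\|\Xi^{-1}Q^TR_\omega B\|_2^2\le\varepsilon_1,\qquad\|CR_\omega Q\,\Xi^{-1}\|_2^2\le\varepsilon_2.$$
The matrix $\Xi^{-1}\Delta\Xi^{-1}$ is the identity plus a skew-Hermitian matrix, so $\|\Xi\Delta^{-1}\Xi\|_2\le1$. Insert these three bounds in (1). ∎

### B. Covers of Small Dimension

Let $S$ be a possibly unbounded self-adjoint operator on a complex Hilbert space $\mathcal K$. Call $X$ *admissible* if it is a finite sum of operators $xy^*$ with $x,y\in\operatorname{dom}S$. For such $X$, define the finite-rank operator
$$\mathcal LX=(I+jS)X+\bigl((I+jS)X^*\bigr)^*.$$
The map $\mathcal L$ is linear and commutes with taking adjoints.

**Lemma 3 (Trace reduction).** *Let $F\succeq0$ have finite rank, and let $\tau>0$. There are an admissible Hermitian $X$ and a finite-rank $F'\succeq0$ such that*
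$$F-\mathcal LX\preceq24\tau I+F',\qquad\operatorname{rank}X\le\frac{4\operatorname{tr}F}\tau,\qquad\operatorname{tr}F'\le\frac49\operatorname{tr}F.$$

The proof is in the Appendix. It removes one input direction from one frequency band at a time, which is what makes the dependence on $k$ linear.

**Proposition 2 (Existence of covers).** *For every $\varepsilon>0$, the pair $(A,B)$ has an $\varepsilon$-cover of dimension at most $1728\|B\|_F^2/\varepsilon$.*

*Proof.* The matrices $e^{t(A+I)}$, $t\ge0$, form a contraction semigroup. By the Sz.-Nagy dilation theorem [11, Thm. I.8.1] and Stone's theorem, there are a Hilbert space $\mathcal K\supseteq\mathbb C^n$ and a self-adjoint $S$ on $\mathcal K$ such that
$$\Pi e^{-jtS}|_{\mathbb C^n}=e^{t(A+I)},\qquad t\ge0,$$
where $\Pi$ is the orthogonal projector onto $\mathbb C^n$. Taking Laplace transforms gives
$$\Pi\bigl((1+j\omega)I+jS\bigr)^{-1}\big|_{\mathbb C^n}=R_\omega.\tag{6}$$

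Regard $B$ as a map into $\mathcal K$. Set $F_0=BB^*$, $M=\|B\|_F^2$, and $\varepsilon_l=\frac\varepsilon3(\frac23)^l$. Apply Lemma 3 to $F_l$ with $\tau=\varepsilon_l/24$ to obtain $X_l$ and $F_{l+1}$. Then
$$F_l-\mathcal LX_l\preceq\varepsilon_lI+F_{l+1},\qquad\operatorname{tr}F_l\le(\tfrac49)^lM,\qquad\operatorname{rank}X_l\le288(\tfrac23)^l\frac M\varepsilon.$$
Stop at an index $L$ with $(\frac49)^LM\le\varepsilon_L$, so that $F_L\preceq\varepsilon_LI$. The sum $X=\sum_{l<L}X_l$ satisfies
$$BB^*-\mathcal LX\preceq\varepsilon I,\qquad\operatorname{rank}X\le864M/\varepsilon.\tag{7}$$

Let $\mathcal V$ be spanned by the real and imaginary parts of the vectors in $\Pi(\operatorname{im}X)$. Its dimension is at most $1728M/\varepsilon$. If $v\in\mathbb C^n$ is orthogonal to $\mathcal V$, then $Xv=0$. Put $w=((1-j\omega)I-jS)^{-1}v$. Since $(I-jS)w=v+j\omega w$ and $w^*Xw$ is real,
$$w^*(\mathcal LX)w=2\operatorname{Re}\bigl[(v+j\omega w)^*Xw\bigr]=0.$$
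Thus (7) gives $\|w^*B\|^2\le\varepsilon\|w\|^2$. By (6), $\Pi w=R_\omega^*v$. Consequently $w^*B=v^*R_\omega B$ and $\|w\|^2=\operatorname{Re}(w^*v)=\operatorname{Re}(v^*R_\omega v)$, as required. ∎

### C. The Error Bound

**Theorem 4 (A priori bound).** *Suppose $\operatorname{Re}A\preceq-\eta I$ with $\eta>0$, $\|A\|_2\le\kappa\eta$, and $\dim\mathcal S_{\rm io}\le k$, where $1\le k<r$. Put $q=\lfloor(r-k)/(4k)\rfloor$. There is a subspace $\mathcal V\supseteq\mathcal S_{\rm io}$ of dimension at most $r$ such that every orthogonal PROM with $\operatorname{im}P\supseteq\mathcal V$ has error at most*
$$\frac{7000\,\|B\|_F\|C\|_F}{\eta\,(r-k)}\;e^{-2q/\kappa}.\tag{8}$$
*In particular, (8) bounds $J_r^\star(\Sigma)$.*

*Proof.* Rescale time so that $\eta=1$. We may assume that $B,C\ne0$ and that $\kappa$ is finite. We use the Cayley transform $U=(\kappa I+A)(\kappa I-A)^{-1}$ of the Smith iteration [12]. For a unit vector $x$,
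$$\frac{\|(\kappa I+A)x\|^2}{\|(\kappa I-A)x\|^2}\le\frac{\kappa^2+\|Ax\|^2-2\kappa}{\kappa^2+\|Ax\|^2+2\kappa}\le\frac{\kappa-1}{\kappa+1}\le e^{-2/\kappa}.$$
Hence $\|U\|_2\le e^{-1/\kappa}$.

Let $\mathcal V_1=\sum_{l=1}^q\operatorname{im}\bigl((\kappa I-A)^{-l}B\bigr)$. Its dimension is at most $qk\le(r-k)/4$. With $\beta=(\kappa+j\omega)/(\kappa-j\omega)$,
$$R_\omega(U-\beta I)=-\frac{2\kappa}{\kappa-j\omega}(\kappa I-A)^{-1},\qquad U=2\kappa(\kappa I-A)^{-1}-I.$$
Factoring $U^q-\beta^qI$ shows that the columns of $R_\omega(U^q-\beta^qI)B$ lie in the complex span of $\mathcal V_1$. Since $|\beta|=1$,
$$\|v^*R_\omega B\|=\|v^*R_\omega U^qB\|\qquad\text{for }v\perp\mathcal V_1.$$

Set $\varepsilon_1=6912\,e^{-2q/\kappa}\|B\|_F^2/(r-k)$. Proposition 2 gives an $\varepsilon_1$-cover $\mathcal V_2$ of $(A,U^qB)$ of dimension at most $(r-k)/4$. Then $\mathcal V_1+\mathcal V_2$ is an $\varepsilon_1$-cover of $(A,B)$ of dimension at most $(r-k)/2$.

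Repeat the construction for $(A^T,C^T)$. Let $\mathcal V$ be the sum of $\mathcal S_{\rm io}$ and the two covers, and apply Proposition 1. ∎

*Proof of the upper bound in Theorem 1.* In $\mathcal D(k,\kappa)$, both $B$ and $C$ have rank at most $k$, so $\|B\|_F\|C\|_F\le k$. If $r\ge2k$, then $r-k\ge r/2$ and $q\ge r/(8k)-1$. As $\kappa\ge2$, the bound (8) is at most $14000\,e\,(k/r)\,e^{-r/(4k\kappa)}$, which gives (2). If $r<2k$, use $J_r^\star\le2$. This holds because the full and reduced resolvents both have norm at most one. ∎

## V. Limits of the Certificates and of the Hypothesis

Let $\Lambda_N\in\mathbb R^{N\times N}$ be block diagonal with blocks $\left[\begin{smallmatrix}0&l\\-l&0\end{smallmatrix}\right]$, $1\le l\le\lfloor N/2\rfloor$, together with one zero entry if $N$ is odd. Let $b=N^{-1/2}\mathbf 1$. The eigenvalues of $\Lambda_N$ are distinct integer multiples of $j$, and every unit eigenvector $v$ satisfies
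$$|v^*b|^2=1/N.\tag{9}$$

### A. The Sequential and Product Bounds

Two certificates of [1] apply to all strictly dissipative systems. The first is $V_r^\star$, the least sum of the $\mathcal H_\infty$ step errors along a chain of orthogonal projections that removes one state at a time and ends at an IIPROM of order $r$. The second is $b_{\rm prod}=\|\Theta\|_\infty\|\Delta\|_\infty\|\Gamma\|_\infty$. For an IIPROM with $A_r=P^TAP$, its factors are
$$\hat\Theta=CP(sI-A_r)^{-1}P^TAQ,\qquad\hat\Delta=Q^T(sI-A)^{-1}Q,\qquad\hat\Gamma=Q^TAP(sI-A_r)^{-1}P^TB.$$

**Proposition 3 (Equal resonances).** *Fix $r\ge k\ge1$ and $N=2\lceil r/k\rceil$. Let $\Sigma\in\mathcal D(k,\infty)$ consist of $k$ decoupled copies of $(-I+\Omega\Lambda_N,b,b^T,0)$. For all sufficiently large $\Omega$,*
$$\sigma^{\rm H}_{r+1}\ge\frac k{9r},\qquad V_r^\star\ge\frac{k^2}{9r}.$$
*If $k=1$, the infimum of $b_{\rm prod}$ over IIPROMs of order $r$ tends to infinity with $\Omega$.*

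*Proof.* In the eigenbasis of $\Lambda_N$, both Gramians have diagonal entries $1/(2N)$ and off-diagonal entries $O(1/\Omega)$. All $kN>r$ Hankel singular values therefore tend to $1/(2N)\ge k/(8r)$.

Next consider any IIPROM of order $r$. The open intervals of radius $\Omega/2$ around the $N$ resonance frequencies of $\Sigma$ are disjoint. One of them, with center $\omega$, contains at most $r/N\le k/2$ of the frequencies $\theta_l$ in (3), counted with multiplicity. The orthogonal complement of the corresponding vectors $b_l$ has dimension at least $k/2$. On that complement, $\operatorname{Re}\hat\Sigma_r(j\omega)\preceq4I/\Omega^2$, while $\operatorname{Re}\hat\Sigma(j\omega)\succeq I/N$. The error at $j\omega$ thus has nuclear norm at least $\frac k2(\frac1N-\frac4{\Omega^2})$. By (1), each one-state step error has rank at most one at $j\omega$, so the sum of the step errors is at least this nuclear norm. This proves the bound on $V_r^\star$.

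Finally, let $k=1$, so that $N=2r$. By (9) and compactness,
$$c=\min\bigl\{\|(j\theta I-\Lambda_N)x\|:\ \theta\in\mathbb R,\ \|x\|=1,\ |b^Tx|^2\ge1/r\bigr\}>0.$$
Take $\theta$ from Lemma 1 and put $x=P(j\theta I-A_r)^{-1}P^Tb$. Then $1\ge\|x\|^2=\operatorname{Re}(b^Tx)\ge1/r$, so $x/\|x\|$ is feasible in this minimum. Since $(j\theta I-A)x=b-Q\hat\Gamma(j\theta)$,
$$c\Omega/\sqrt r\le\|(j\theta I-\Omega\Lambda_N)x\|\le2+\|\Gamma\|_\infty.$$
Transposition gives the same estimate for $\Theta$. Any column of $Q$ has squared overlap at least $1/N$ with some unit eigenvector of $\Lambda_N$. Evaluating $\operatorname{Re}\hat\Delta$ at that resonance gives $\|\Delta\|_\infty\ge1/N$. ∎

The first inequality shows that no reduction method improves the worst-case rate $k/r$ on $\mathcal D(k,\infty)$. The other two statements show that neither certificate can establish this rate, however the projection is chosen.

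### B. Nearly Dissipative Systems

Strict dissipativity says that the identity is a Lyapunov matrix. One might hope that a Lyapunov matrix close to the identity would serve as well. The following example rules this out. Its full-order model is stabilized by rotation, a mechanism due to Crauel, Damm, and Ilchmann [13].

**Theorem 5 (No stable strict reduction).** *For every $n\ge2$ and $\delta\in(0,1)$, there are a minimal system of order $n$ with $\dim\mathcal S_{\rm io}=1$ and a symmetric $X$ such that*
$$\|X-I\|_2\le\delta,\qquad A^TX+XA\preceq-I,$$
*and every IIPROM of order $r<n$ has a state-matrix eigenvalue with real part greater than one.*

*Proof.* Take $N=n$, $B=C^T=b$, and
$$A=\Omega\Lambda_n+H,\qquad H=n(2n-1)bb^T-2nI.$$
The triple $(\Omega\Lambda_n,b,b^T)$ is minimal by (9). A scalar shift and output feedback preserve minimality.

By (9), $H+I$ has zero diagonal in the eigenbasis of $\Lambda_n$. The eigenvalues are distinct, so the equation $\Lambda_n^TY+Y\Lambda_n=-2(H+I)$ has a solution. Taking real and symmetric parts, we may assume that $Y$ is real symmetric. For $X=I+Y/\Omega$,
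$$A^TX+XA=-2I+(HY+YH)/\Omega.$$
Both conditions on $X$ therefore hold for large $\Omega$.

If $b\in\operatorname{im}P$ and $r<n$, then
$$\operatorname{tr}(P^TAP)=n(2n-1)-2nr\ge n>r.$$
Some eigenvalue of $P^TAP$ has real part greater than one. ∎

**Remark 2.** In this example, interface invariance alone permits order one, but the stability constraint raises the least feasible order in [1, Problem 1] to $n$. Without the interface constraint there are stable orthogonal PROMs of every order, obtained by projecting onto eigenvectors of $X$ [1, Prop. 1].

## VI. Conclusions

On the normalized strictly dissipative class, the best interface-preserving orthogonal projection has worst-case error $(k/r)\exp(-r/(k\kappa))$, up to absolute constants in the prefactor and the exponent. With unrestricted stiffness, no reduction method has a better worst-case rate. On an individual system, however, the interface can force an error of order $k/r$ where an unconstrained projection is almost exact. Just outside the dissipative class, it can exclude every stable strict reduction. The best constants and an efficient construction of the subspaces in Theorem 4 remain open.

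## Appendix: Proof of Lemma 3

The stopping rule below is a variant of Cuculescu's construction [14], which underlies the noncommutative Calderón–Zygmund decomposition [15]. Distant frequencies are treated by a two-term multipole expansion, as in [16].

Write $F=WW^*$, where $W$ maps a finite-dimensional space into $\mathcal K$. Put $M=\operatorname{tr}F$, and assume $M>0$. Choose $h_0>0$ with $h_0^2M/(8\tau)\le1/100$. The intervals of *level* $\ell\ge0$ are $[ih,(i+1)h)$, where $i\in\mathbb Z$ and $h=2^\ell h_0$. Let $\chi_{\mathcal I}$ be the spectral projector of $S$ for an interval $\mathcal I$, and call $W^*\chi_{\mathcal I}W$ the *Gram matrix* of $\mathcal I$.

*Extraction.* Visit the levels in increasing order. While some interval $\mathcal I$ of the current level has a Gram matrix with an eigenvalue $m>\tau$, choose a corresponding unit eigenvector $u$ and set
$$y=\chi_{\mathcal I}Wu,\qquad z=Wu-y,\qquad W_{\rm new}=W-yu^*.$$
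Then replace $W$ by $W_{\rm new}$. We have $\|y\|^2=m$, $y\perp z$, and
$$WW^*=W_{\rm new}W_{\rm new}^*+yy^*+yz^*+zy^*.\tag{10}$$
Each step lowers $\|W\|_F^2$ by $m$. Hence $\sum m\le M$, and there are at most $M/\tau$ steps in total. Let $W_\infty$ be the final value of $W$. The process has three properties.

(a) *The vectors $y$ are mutually orthogonal and orthogonal to $\operatorname{im}W_\infty$.* The eigenvector equation gives $y^*W=mu^*$, so $y^*W_{\rm new}=0$. Suppose an earlier vector $\tilde y$ satisfies $\tilde y^*W=0$. Its interval is either contained in $\mathcal I$ or disjoint from it, so $\chi_{\mathcal I}\tilde y\in\{\tilde y,0\}$. Thus $\tilde y^*y=0$ and $\tilde y^*W_{\rm new}=0$. The claim follows by induction.

(b) *While a level $\ell\ge1$ is processed, all Gram matrices of that level are at most $2\tau I$.* Initially, each is the sum of two Gram matrices of the completed previous level. A step subtracts $muu^*$ from one of them and leaves the others unchanged.

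(c) *$W_\infty^*W_\infty\preceq2\tau I$.* At every level after the last step, the Gram matrices of $[-h,0)$ and $[0,h)$ are at most $\tau I$. Let $h\to\infty$.

*Expansion.* Consider a step whose interval has center $c$ and length $h$. For $\zeta\in\mathcal K$ and $l=0,1,2$, define
$$y_l=\bigl(-j(S-cI)\bigr)^ly,\qquad\zeta_l=\bigl(2I+j(S-cI)\bigr)^{-l}\zeta.$$
The vectors $y_0,y_1,\zeta_1,\zeta_2$ lie in $\operatorname{dom}S$, and $\|y_2\|\le(h/2)^2\sqrt m$. For $x,x'\in\operatorname{dom}S$,
$$\mathcal L(xx'^*)=\bigl(j(S-cI)x\bigr)x'^*+x\bigl((2I+j(S-cI))x'\bigr)^*.$$
Hence $\mathcal L(y_l\zeta_{l+1}^*)=y_l\zeta_l^*-y_{l+1}\zeta_{l+1}^*$ for $l=0,1$. Let $X_{\rm step}$ be $y_0\zeta_1^*+y_1\zeta_2^*$ plus its adjoint. It has rank at most four, and
$$y\zeta^*+\zeta y^*=\mathcal LX_{\rm step}+G,\qquad G=y_2\zeta_2^*+\zeta_2y_2^*.\tag{11}$$
Let $G_+$ be the positive part of $G$. We choose $\zeta$ according to the level.

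*Level zero.* Take $\zeta=z+y/2$. The left side of (11) then equals the last three terms of (10). Since $\|\zeta_2\|\le\sqrt M/4$,
$$\operatorname{tr}G_+\le2\|y_2\|\|\zeta_2\|\le h_0^2M/8.$$
By the choice of $h_0$, these traces sum to at most $M/100$.

*Positive levels.* Write $z=z'+\zeta$, where $z'$ is the component of $z$ in the two intervals of the same level adjacent to $\mathcal I$. By (b), $m\le2\tau$ and $\|z'\|^2\le4\tau$. For $i\ge2$, the $i$th interval on either side lies at distance at least $(2i-1)h/2$ from $c$. By (b), the component of $\zeta$ in that interval has squared norm at most $2\tau$. Therefore
$$\|y_2\|^2\|\zeta_2\|^2\le4\tau m\sum_{i\ge2}(2i-1)^{-4}=4\tau m\Bigl(\frac{\pi^4}{96}-1\Bigr)\le\frac{m^2}{16}.$$
The vectors $y_2$ and $\zeta_2$ have disjoint spectral supports and are thus orthogonal. It follows that $\operatorname{tr}G_+=\|y_2\|\|\zeta_2\|\le m/4$. These traces sum to at most $M/4$.

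*Summation.* Let $X=\sum X_{\rm step}$, which has rank at most $4M/\tau$. Let $\sum'$ denote summation over the steps at positive levels, and put $Z=\sum'yz'^*$. Equations (10) and (11) give
$$F-\mathcal LX=\Bigl(W_\infty W_\infty^*+{\sum}'yy^*\Bigr)+(Z+Z^*)+\sum G.$$
By (a), (b), and (c), the first bracket is at most $2\tau I$. For the second, completing the square and using (a) give
$$Z+Z^*\preceq22\tau I+\frac{Z^*Z}{22\tau},\qquad\operatorname{tr}Z^*Z={\sum}'m\|z'\|^2\le4\tau M.$$
Thus $F-\mathcal LX\preceq24\tau I+F'$ with $F'=Z^*Z/(22\tau)+\sum G_+$, and
$$\operatorname{tr}F'\le\Bigl(\frac2{11}+\frac14+\frac1{100}\Bigr)M\le\frac49M.\qquad∎$$

## References

[1] N. Leiter and D. Zelazo, "Interface-preserving $\mathcal H_\infty$ model reduction of network systems," arXiv:2611.12583, 2026.

[2] A. C. Antoulas, *Approximation of Large-Scale Dynamical Systems*. SIAM, 2005.

[3] A. Odabasioglu, M. Celik, and L. T. Pileggi, "PRIMA: Passive reduced-order interconnect macromodeling algorithm," *IEEE Trans. Comput.-Aided Design*, vol. 17, 1998.

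[4] B. Beckermann, "An error analysis for rational Galerkin projection applied to the Sylvester equation," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[5] V. Druskin, L. Knizhnerman, and V. Simoncini, "Analysis of the rational Krylov subspace and ADI methods for solving the Lyapunov equation," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[6] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[7] A. A. Pekarskii, "Tchebycheff rational approximation in the disk, on the circle, and on a closed interval," *Math. USSR-Sb.*, vol. 61, 1988.

[8] T. Breiten, R. Morandin, and P. Schulze, "Error bounds for port-Hamiltonian model and controller reduction based on system balancing," arXiv:2012.15266.

[9] M. Embree, "Unstable modes in projection-based reduced-order models: How many can there be, and what do they tell you?" arXiv:1801.00234.

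[10] H. Sandberg, J.-C. Delvenne, and J. C. Doyle, "On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[11] B. Sz.-Nagy, C. Foias, H. Bercovici, and L. Kérchy, *Harmonic Analysis of Operators on Hilbert Space*, 2nd ed. Springer, 2010.

[12] T. Penzl, "A cyclic low-rank Smith method for large sparse Lyapunov equations," *SIAM J. Sci. Comput.*, vol. 21, 2000.

[13] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, 2007.

[14] I. Cuculescu, "Martingales on von Neumann algebras," *J. Multivariate Anal.*, vol. 1, 1971.

[15] J. Parcet, "Pseudo-localization of singular integrals and noncommutative Calderón–Zygmund theory," *J. Funct. Anal.*, vol. 256, 2009.

[16] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.
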